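# Iterative Deblurring with Potentials of Linear Growth: Edges versus Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the surrogate functional iteration of Daubechies, Teschke and Vese for periodic two-dimensional images. The blur is an injective convolution with a smooth kernel. The penalty is $\int\phi(|\nabla f|)$, with $\phi$ convex, nondecreasing and of slope one at infinity. We show that all restored images are Lipschitz if $\int_0^\infty\sqrt{1-\phi'(t)}\,dt=\infty$, and that some have jumps otherwise. For smooth potentials with positive definite Hessian, the same condition is necessary and sufficient for the iteration to converge linearly for all data. The usual smoothing $\sqrt{\varepsilon^2+|\nabla f|^2}$ of the total variation only just satisfies it. For this potential and every datum, the worst-case asymptotic convergence factor is $1-\exp(-(m+o(1))/\varepsilon)$ as $\varepsilon\to0$. Here $m\ge0$ is the largest value of $\frac12H\sqrt\lambda$ over the edges of the total variation restoration, where $H$ is the height of an edge and $\lambda$ is the first eigenvalue of its Jacobi operator.

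**Keywords.** Linear inverse problems, surrogate functionals, BV restoration, linear convergence, prescribed mean curvature

## 1 Scope of the Problem

A standard way to recover an image $f$ from a blurred and noisy observation $g=Tf+e$ is to minimize
$$\mathcal F(f)=\|g-Tf\|^2+2\alpha J(f),\qquad J(f)=\int_\Omega\phi(|\nabla f|).\tag{1.1}$$
If $\phi$ grows linearly, images with jumps have finite energy, and such potentials are therefore called edge-preserving. Daubechies, Teschke and Vese [DTV06, Section 4] list several of them and propose the iteration
$$f_n=S\big(f_{n-1}+T^*(g-Tf_{n-1})\big),\qquad Sw=\arg\min_f\ \|f-w\|^2+2\alpha J(f).\tag{1.2}$$
In their experiments the total variation $\phi(t)=t$ is replaced by $\sqrt{\varepsilon^2+t^2}$ (their parameter is our $\varepsilon^2$). They also explain why one should study such iterations before discretizing: this is how one finds rates that do not deteriorate under refinement.

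In this paper we ask which of these potentials actually produce edges in the presence of blur, and what the choice does to the speed of (1.2). For the blurs and radial convex potentials specified in Section 2.1, both questions are decided by the condition
$$\int_0^\infty\sqrt{1-\phi'(t)}\;dt=\infty.\tag{1.3}$$
If (1.3) fails, some minimizers have jumps, and the iteration can be as slow as $n^{-1/2}$. If it holds, all minimizers are Lipschitz; for smooth potentials with positive definite Hessian the iteration then converges linearly, however ill-posed the problem is.

For $\sqrt{\varepsilon^2+t^2}$ the integral diverges logarithmically. Our main result, Theorem 4.1, describes this borderline case as $\varepsilon\to0$. An edge of the total variation restoration turns into a smooth layer whose slope is $\exp((\frac12H\sqrt\lambda+o(1))/\varepsilon)$, and the steepest layer sets the convergence factor. No assumption is made on the number, shape or stability of the edges.

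Weak convergence of (1.2) is covered by [CW05]. Linear convergence is known for $\ell_1$ penalties [BL08], and [Bre09] gives sublinear rates in a framework that includes the total variation. The Jacobi operator of an edge is used in [DDP23] to study robustness to noise. Related stability assumptions give linear convergence of a conditional gradient method in [CIW25]. Convergence of the minimizers as $\varepsilon\to0$ goes back to [AV94].

For the area integrand itself, the absence of jumps and gradient bounds of exponential type belong to the classical theory [BDM69, LU70]. Other integrands of linear growth are usually treated under a power bound $D^2\Phi(\xi)\ge c(1+|\xi|)^{-\mu}$, with $\mu=3$ as the borderline; see [Bil03], and [GMS79] for examples with jumps. A different sharp integral condition governs the Dirichlet problem [BBM18]. We borrow two techniques. One is the two-point maximum principle, in the form given by Andrews and Clutterbuck [AC09]. The other is the study of steep graphs by vertical translation and Harnack's inequality, which Schoen and Yau [SY81] used for Jang's equation. In that setting Metzger [Met10] related the exponential approach to a cylinder to the principal eigenvalue of the stability operator. To our knowledge the criterion (1.3), the exact exponent in Theorem 4.1, and their consequences for the iteration are new.

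Section 2 fixes the setting and proves a bound on the slope. Section 3 establishes the criterion, and Section 4 treats the limit $\varepsilon\to0$. Examples follow in Section 5.

## 2 Penalization by a radial potential of linear growth

### 2.1 Preliminaries

Let $\Omega=\mathbb R^2/\mathbb Z^2$, let $\|\cdot\|$ be the norm of the real space $L^2(\Omega)$, and let $g\in L^2(\Omega)$ and $\alpha>0$. Throughout,
$$Tf=K*f,\qquad K\in C^\infty(\Omega),\qquad \hat K(k)\ne0\ \text{ for all }k\in\mathbb Z^2,\qquad\|T\|<1 .$$
A suitably scaled periodic Gaussian is an example. The adjoint $T^*$ is bounded from $L^2$ into every $C^l$. Since $\hat K(0)\neq0$, the Sobolev–Poincaré inequality gives
$$\|f\|\le C\big(|Df|(\Omega)+\|Tf\|\big).\tag{2.1}$$

A *potential* is a convex nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ whose right derivative $\phi'$ tends to $1$ at infinity. We write $\Phi(\xi)=\phi(|\xi|)$, and call $\phi$ *regular* if $\Phi\in C^\infty(\mathbb R^2)$ and $D^2\Phi$ is positive definite everywhere. The penalty is
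$$J(f)=\int_\Omega\Phi(\nabla f)\,dx+|D^sf|(\Omega)$$
on $BV(\Omega)$, and $+\infty$ elsewhere. It is convex and lower semicontinuous on $L^2$, and mollification does not increase it.

By (2.1) and the injectivity of $T$, the functional $\mathcal F$ has a unique minimizer $\bar f$. It is characterized by
$$p:=\alpha^{-1}T^*(g-T\bar f)\in\partial J(\bar f).$$
With $\mathcal B(f)=J(f)-J(\bar f)-\langle p,f-\bar f\rangle\ge0$ we have
$$\mathcal F(f)-\mathcal F(\bar f)=\|T(f-\bar f)\|^2+2\alpha\mathcal B(f).\tag{2.2}$$
We put $u_n=f_n-\bar f$ and recall two standard properties of (1.2).

**Lemma 2.1** *For every $f_0\in L^2$ and $n\geq1$,*
$$\|u_n\|^2+\mathcal F(f_n)-\mathcal F(\bar f)\le\|u_{n-1}\|^2.\tag{2.3}$$
*If $f_0$ is Lipschitz, then $\operatorname{Lip}f_n\le \operatorname{Lip}f_0+Cn$, where $C$ depends only on $T$ and on bounds for $\|g\|$, $\|f_0\|$ and $\|\bar f\|$.*

*Proof.* Let $\delta=u_n-u_{n-1}$. Since $p-\alpha^{-1}(T^*Tu_{n-1}+\delta)\in\partial J(f_n)$,
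$$2\alpha\mathcal B(f_n)\le-2\langle Tu_{n-1},Tu_n\rangle-2\langle\delta,u_n\rangle .$$
Polarization, $\|T\delta\|\le\|\delta\|$ and (2.2) give (2.3).

The inequality $J(f\wedge h)+J(f\vee h)\le J(f)+J(h)$ makes $S$ order preserving. As $S$ also commutes with translations and with adding constants, it does not increase Lipschitz constants. Finally, $T^*(g-Tf_n)$ is bounded in $C^1$ by (2.3). ■

### 2.2 A bound on the slope

In this subsection $\Phi(\xi)=\phi(|\xi|)$ is smooth with positive definite Hessian, but it may grow faster than linearly. We suppose that the minimizer $f$ of (1.1) is smooth, so that
$$-\operatorname{div}\nabla\Phi(\nabla f)=p.\tag{2.4}$$

**Lemma 2.2** *If $\phi'(t_0)\ge\frac12$, then $\|f\|_\infty$, $|Df|(\Omega)$ and each $\|p\|_{C^l}$ are bounded in terms of $g,T,\alpha,t_0$ and $l$ only.*

*Proof.* We have $t\phi'(t)\ge\phi(t)-\phi(0)\ge\frac12(t-t_0)$. The inequality $\mathcal F(f)\le\mathcal F(0)$ thus bounds $\|g-Tf\|$ and $|Df|(\Omega)$, and hence $\|p\|_{C^l}$ and $\|f\|$.

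Let $A_s=\{f>s\}$ and $y(s)=\int(f-s)_+$. Testing (2.4) with $(f-s)_+$ gives
$$\int_{A_s}|\nabla f|\le t_0|A_s|+2\|p\|_\infty\, y(s).$$
For $s$ beyond a controlled level, $|A_s|$ is small, and Sobolev's inequality gives $y(s)\le C|A_s|^{1/2}\int_{A_s}|\nabla f|$. After absorbing the last term we obtain $y\le C|A_s|^{3/2}=C(-y')^{3/2}$. So $y^{1/3}$ decreases at a definite rate until it vanishes. The same argument applies to $-f$. ■

Define
$$I_\phi(L)=\int_0^L\sqrt{\phi'(L)-\phi'(t)}\;dt .$$

**Lemma 2.3** *If $b>\operatorname{Lip}p$ and $I_\phi(L)>\sqrt{b/8}\,\operatorname{osc}f$, then $\operatorname{Lip}f\le L$.*

*Proof.* Define $\omega$ by $\omega(0)=0$ and $\phi'(\omega'(r))=\phi'(L)-br^2/8$, up to the point $r_*$ where $\omega'$ vanishes, and continue it as a constant. Then $\omega(r)\le Lr$, and
$$\omega(r_*)=\int_0^L|\{r:\omega'(r)>t\}|\,dt=\sqrt{8/b}\;I_\phi(L)>\operatorname{osc}f .$$
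Regard $f$ as a periodic function on $\mathbb R^2$, and suppose that $f(y)-f(x)-\omega(|y-x|)$ is positive somewhere. Its maximum is then attained at a pair with $y-x=re$, $|e|=1$, $0<r<r_*$. At this pair, $\nabla f(x)=\nabla f(y)=\omega'(r)e$.

Moving both points in the direction $e^\perp$ gives $f_{e^\perp e^\perp}(y)\le f_{e^\perp e^\perp}(x)$. Moving them apart along $e$ gives $f_{ee}(y)-f_{ee}(x)\le4\omega''(r)$. At both points (2.4) reads
$$\phi''(\omega')f_{ee}+\frac{\phi'(\omega')}{\omega'}f_{e^\perp e^\perp}=-p .$$
Subtracting, we find $p(x)-p(y)\le4\phi''(\omega')\omega''=-br$. This contradicts $b>\operatorname{Lip}p$. ■

## 3 Which potentials preserve edges

### 3.1 The criterion

**Theorem 3.1** *Let $\phi$ be a potential.*

*(i) If (1.3) holds, then $\bar f$ is Lipschitz for every $g\in L^2(\Omega)$.*

*(ii) If (1.3) fails, then for every $H>0$ there is a smooth $g$ for which $\bar f$ jumps by $H$ across two lines. For this $g$ and every Lipschitz $f_0$ there is $c>0$ such that $\|f_n-\bar f\|\ge cn^{-1/2}$ for all $n\ge1$.*

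*Proof.* (i) Let $\Phi_j$ be a radial mollification of $\Phi$ at scale $1/j$, plus $|\xi|^2/j$. It is smooth and uniformly convex, with bounded Hessian. The corresponding minimizer $h_j$ is therefore smooth, by De Giorgi's theorem and Schauder theory [GT01]. The profiles satisfy $\phi_j'\to\phi'$ at every $t>0$ where $\phi'$ is continuous. Lemma 2.2 thus gives bounds, uniform for large $j$, on $\operatorname{osc}h_j$ and on the Lipschitz constant of the right-hand side of (2.4).

By (1.3) and monotone convergence, $I_\phi(L)\to\infty$ as $L\to\infty$. Also, $I_{\phi_j}(L)\to I_\phi(L)$ whenever $\phi'$ is continuous at $L$. So Lemma 2.3 applies with one fixed $L$ for all large $j$, and a subsequence of $h_j$ converges uniformly to a Lipschitz function $h$. Since $\Phi\le\Phi_j$ and $\Phi_j\to\Phi$ locally uniformly, $\mathcal F(h)\le\mathcal F(f)$ for every smooth $f$. By mollification this holds for every $f$, so $h=\bar f$.

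(ii) For $0\le r<1$ put $\beta(r)=|\{t>0:\phi'(t)<r\}|$, and extend $\beta$ as an odd function. Then $(r,0)\in\partial\Phi(\beta(r),0)$. Moreover,
$$\int_0^1|\beta(\cos2\pi x)|\,dx=\frac2\pi\int_0^\infty\arccos\phi'(t)\,dt<\infty,$$
because $\arccos r\le C\sqrt{1-r}$ on $[0,1]$. Hence there is a periodic $BV$ function $\bar f$ of $x_1$ alone whose derivative is
$$\beta(\cos2\pi x_1)\,dx_1+H(\delta_0-\delta_{1/2}).$$
The field $z=(\cos2\pi x_1,0)$ satisfies $z\in\partial\Phi(\nabla\bar f)$ a.e., $|z|\le1$ and $z\cdot D^s\bar f=|D^s\bar f|$. Consequently, for all $f\in BV$,
$$J(f)-J(\bar f)\ge\int z\cdot d(Df-D\bar f)=\langle p,f-\bar f\rangle,\qquad p=2\pi\sin2\pi x_1 .$$
Choose a trigonometric polynomial $\zeta$ with $T^*\zeta=p$. Then $\bar f$ is the minimizer for $g=T\bar f+\alpha\zeta$.

By Lemma 2.1, if $0<x_1<c'/n$ with $c'$ small, the values of $f_n$ at $(\pm x_1,x_2)$ differ by at most $H/2$. Those of $\bar f$ differ by at least $H$. Integration gives the lower bound. ■

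### 3.2 Linear convergence

We measure the speed of (1.2) by the worst-case asymptotic factor
$$\rho=\sup_{f_0\in L^2}\ \limsup_{n\to\infty}\|f_n-\bar f\|^{1/n}.$$
If $\phi$ is regular and $\bar f$ is Lipschitz, then (2.4) is uniformly elliptic and $\bar f$ is smooth. In that case we set
$$Q(v)=\int_\Omega D^2\Phi(\nabla\bar f)\nabla v\cdot\nabla v\,dx,\qquad\gamma=\min_{v\in H^1,\ \|v\|=1}\big(\alpha Q(v)+\|Tv\|^2\big).$$
We have $\gamma>0$ by (2.1), and $\gamma<1$ by taking $v=1$.

**Theorem 3.2** *Let $\phi$ be a regular potential and let $\bar f$ be Lipschitz. Then (1.2) converges linearly in $L^2$ from every starting point, and*
$$\gamma/2\le1-\rho\le\gamma.\tag{3.1}$$

*Proof.* Put $V(\xi)=\sqrt{1+|\xi|^2}-1$. For $\eta$ in a bounded set and all $\xi$,
$$\Phi(\eta+\xi)-\Phi(\eta)-\nabla\Phi(\eta)\cdot\xi\ge c\min(|\xi|^2,|\xi|)\ge cV(\xi).$$
With $u=f-\bar f$, equation (2.4) therefore gives $\mathcal B(f)\ge c\big(\int V(\nabla u)+|D^su|(\Omega)\big)$. This is immediate for smooth $f$, and extends to all $f$ by mollification and lower semicontinuity. Since $|\xi|\le\sqrt{2V(\xi)}+V(\xi)$, every Borel set $E$ satisfies
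$$|Du|(E)\le C\big(\sqrt{|E|\,\mathcal B(f)}+\mathcal B(f)\big).\tag{3.2}$$
By (2.3), $\mathcal B(f_n)$ is bounded for $n\ge1$. So (2.1), (2.2) and (3.2) give $\|u_n\|^2\le C(\mathcal F(f_n)-\mathcal F(\bar f))$, and (2.3) yields linear convergence.

Next we show that $S$ is Fréchet differentiable in $L^2$ at $\bar w=\bar f+\alpha p$. Let $A$ be the elliptic operator associated with $Q$. Put
$$G=(Id+\alpha A)^{-1},\qquad S_\tau h=\tau^{-1}\big(S(\bar w+\tau h)-\bar f\big)\quad(\tau>0).$$
The operator $G$ is compact. For smooth $h$, Taylor expansion of the Euler–Lagrange equation gives $\bar f+\tau Gh=S(\bar w+\tau h+O(\tau^2))$. As $S$ is non-expansive, $S_\tau h\to Gh$ for smooth $h$, and then for all $h\in L^2$.

To see that the convergence is uniform on the unit ball, let $\tau_j\to0$, $\|h_j\|\le1$ and $h_j\rightharpoonup h$, and put $v_j=S_{\tau_j}h_j$. The subgradient inequality gives
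$$\alpha\mathcal B(\bar f+\tau_jv_j)\le\tau_j^2\langle h_j-v_j,v_j\rangle\le\tau_j^2 .$$
By (3.2), $|Dv_j|(E)\le C(|E|^{1/2}+\tau_j)$. Divide $\Omega$ into squares $q$ of side $\ell$, and let $\Pi$ take the mean over each square. The Sobolev–Poincaré inequality gives
$$\|v_j-\Pi v_j\|^2\le C\sum_q|Dv_j|(q)^2\le C(\ell+\tau_j).$$
Thus $(v_j)$ is precompact in $L^2$. Firm non-expansiveness now implies
$$\|v_j-S_{\tau_j}h\|^2\le\langle h_j-h,\,v_j-S_{\tau_j}h\rangle\to0 .$$
Hence $v_j-Gh_j\to0$, as required.

It follows that $u_n=Ru_{n-1}+o(\|u_{n-1}\|)$, where $R=G(Id-T^*T)$. In the equivalent Hilbert norm $|u|_*^2=\|u\|^2-\|Tu\|^2$, the operator $R$ is self-adjoint, positive and compact. Its largest eigenvalue $\rho_*$ satisfies
$$1-\rho_*=\min_{v\in H^1\setminus\{0\}}\frac{\alpha Q(v)+\|Tv\|^2}{\alpha Q(v)+\|v\|^2}\in\Big[\frac\gamma{1+\gamma},\gamma\Big],$$
and clearly $\rho\le\rho_*$.

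For the reverse inequality, let $P$ project onto the top eigenspace, and let $\rho'<\rho_*$ be the norm of $R$ on its complement. If $u_{n-1}$ is small and lies in the cone $|u-Pu|_*\le|Pu|_*$, then
$$|Pu_n|_*\ge(\rho_*-o(1))|Pu_{n-1}|_*,\qquad|u_n-Pu_n|_*\le(\rho'+o(1))|Pu_{n-1}|_* .$$
Since $\|u_n\|$ does not increase, an orbit with small $u_0=Pu_0\ne0$ stays in the cone and has asymptotic factor $\rho_*$. So $\rho=\rho_*$, and (3.1) follows. ■

Combining the two theorems, we have

**Corollary 3.1** *For a regular potential the following are equivalent: condition (1.3); continuity of $\bar f$ for every $g$; linear convergence of (1.2) for every $g$ and $f_0$.*

## 4 The smoothed total variation

### 4.1 Edges and their exponents

Fix $g$. For $0\le\varepsilon\le1$, let $f^\varepsilon$ be the minimizer for $\phi(t)=\sqrt{\varepsilon^2+t^2}$, and let $p^\varepsilon=\alpha^{-1}T^*(g-Tf^\varepsilon)$. We now write $p=p^0$. Constants in this section do not depend on $\varepsilon$.

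For $\varepsilon>0$, Section 3 shows that $f^\varepsilon$ is smooth and that the iteration has a factor $\rho_\varepsilon<1$. By Lemma 2.2, the $f^\varepsilon$ are bounded in $BV\cap L^\infty$. The functionals for $\varepsilon$ and for $0$ differ by a quantity between $0$ and $2\alpha\varepsilon$, so (2.2) gives $\|T(f^\varepsilon-f^0)\|^2\le2\alpha\varepsilon$. Hence
$$f^\varepsilon\to f^0\ \text{ in }L^1,\qquad p^\varepsilon\to p\ \text{ in }C^\infty .$$

We use the regularity theory for almost minimal boundaries [Mag12, Chapters 21, 26 and 28], combined with Schauder estimates, in the following form.

**(R)** *In $\Omega$ or $\Omega\times\mathbb R$, consider sets that minimize $\operatorname{Per}(E)-\int_Eq$ under compact perturbations, with $q$ in a family that is bounded in every $C^l$. Each such set has an open representative with smooth boundary of mean curvature $q$ (the sum of the principal curvatures). The set and its complement each fill a fixed fraction of every ball of radius at most $r_0$ centered on the boundary. Every sequence of such sets has a subsequence that converges in $L^1_{loc}$ to a set with smooth boundary. The boundaries then converge locally in the Hausdorff sense, and smoothly as normal graphs.*

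Since $p$ is a subgradient of the total variation at $f^0$, we have $\operatorname{Per}(E)\ge\int_Ep$ for all $E\subset\Omega$. Equality holds for $E_s=\{f^0>s\}$: for almost every $s$ by the coarea formula, and then for every $s$ by lower semicontinuity. We take the open representatives. Each $\partial E_s$ consists of finitely many smooth closed curves of curvature $p$, and we denote the outer normal by $\mathbf n$.

The sets $E_s$ are nested. If two of their boundaries meet, they have the same normal there, and so they share a whole component by uniqueness for the curvature equation. For each component $\Gamma$, the levels $s$ with $\Gamma\subset\partial E_s$ form an interval with endpoints $a_\Gamma\le b_\Gamma$. We call $\Gamma$ an *edge* if its height $H_\Gamma=b_\Gamma-a_\Gamma$ is positive. Distinct edges are disjoint.

The second variation of $\operatorname{Per}(E)-\int_Ep$ along $\Gamma$ is given by the Jacobi operator
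$$\mathcal L_\Gamma=-\partial_\sigma^2-p^2-\partial_{\mathbf n}p ,$$
where $\sigma$ is arc length. Its first eigenvalue $\lambda_\Gamma$ is simple and has a positive eigenfunction $\psi_\Gamma$, which we extend smoothly to $\Omega$. Minimality gives $\lambda_\Gamma\ge0$, and a constant test function gives $\lambda_\Gamma\le\|\nabla p\|_\infty$. Put
$$m_\Gamma=\tfrac12H_\Gamma\sqrt{\lambda_\Gamma},\qquad m=\max_\Gamma m_\Gamma ,$$
with $m=0$ if there is no edge. The lengths $|\Gamma|$ are bounded below because the curvature is bounded, and $\sum H_\Gamma|\Gamma|\le|Df^0|(\Omega)$. So only finitely many $m_\Gamma$ exceed any given positive number, and the maximum exists.

**Theorem 4.1** *Let $\Lambda_\varepsilon=\max_\Omega\sqrt{\varepsilon^2+|\nabla f^\varepsilon|^2}$. For every $g\in L^2(\Omega)$,*
$$\lim_{\varepsilon\to0}\varepsilon\log\Lambda_\varepsilon=\lim_{\varepsilon\to0}\varepsilon\log\frac1{1-\rho_\varepsilon}=m .$$
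*If $m>0$, there are $c,C>0$ such that $c\le(1-\rho_\varepsilon)\Lambda_\varepsilon\le C$ for all small $\varepsilon$.*

The proof occupies the rest of this section.

### 4.2 The restored image as a surface

Let $\Sigma=\Sigma_\varepsilon\subset\Omega\times\mathbb R$ be the graph $t=f^\varepsilon(x)/\varepsilon$. Its upward normal is
$$\nu=(\nu',\theta)=\frac{(-\nabla f^\varepsilon,\ \varepsilon)}{\sqrt{\varepsilon^2+|\nabla f^\varepsilon|^2}} .$$
We regard $\nu$, and all functions on $\Omega$, as defined on $\Omega\times\mathbb R$ and independent of $t$. The area element of $\Sigma$ satisfies $dx=\theta\,d\Sigma$, and $\Lambda_\varepsilon=\varepsilon/\min\theta$.

Equation (2.4) says that $\operatorname{div}\nu=p^\varepsilon$. By the divergence theorem, the subgraph and its vertical translates minimize $\operatorname{Per}-\int p^\varepsilon$ under compact perturbations. By the compactness in (R), $\Sigma$ is therefore a graph over a tangent disc of fixed radius near each of its points, with uniform $C^l$ bounds.

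Vertical translation preserves the equation, and its normal velocity is $\theta$. Hence
$$\mathcal L_\Sigma\theta=0,\qquad\mathcal L_\Sigma=-\Delta_\Sigma-|\mathrm{II}|^2-\partial_\nu p^\varepsilon,$$
where $\mathrm{II}$ is the second fundamental form. As $\theta>0$, Harnack's inequality and interior estimates [GT01] give
$$|\nabla_\Sigma\theta|\le C\theta.\tag{4.1}$$

For an edge $\Gamma$, let $d$ be the signed distance to $\Gamma$, increasing along $\mathbf n$, and let $U_r=\{|d|<r\}$.

**Lemma 4.1** *The fields $\nu$ are Lipschitz uniformly in $\varepsilon$. In a fixed neighborhood of each edge, uniformly as $\varepsilon\to0$,*
$$|\nu-(\nabla d,0)|\le C|d|+o(1).\tag{4.2}$$

*Proof.* The derivatives of $\nu$ tangent to $\Sigma$ are bounded by $|\mathrm{II}|$. Since $\nu=\theta\,\nabla(t-f^\varepsilon/\varepsilon)$ is a unit field, its normal derivative is $\partial_\nu\nu=-\nabla_\Sigma\log\theta$, which is bounded by (4.1).

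If $\Gamma\subset\partial E_s$, then
$$\int_{\partial E_s}(1-\nu'\cdot\mathbf n)\,d\sigma=\int_{E_s}(p-p^\varepsilon)\to0 .$$
The integrand equals $\frac12|\nu-(\mathbf n,0)|^2$. With the Lipschitz bound, this gives $\nu\to(\mathbf n,0)$ uniformly on $\Gamma$, and (4.2) follows. ■

Where $\theta<1$, define the tangent field
$$Z=\frac{e_3-\theta\nu}{1-\theta^2}.$$
Its integral curves are the lines of steepest ascent on $\Sigma$, parametrized by the height $t$. Their horizontal speed is $\theta/\sqrt{1-\theta^2}$. Near an edge, $\theta$ almost solves an ordinary differential equation along these lines.

**Lemma 4.2** *For every edge $\Gamma$ and $\delta>0$ there is $r>0$ such that, over $U_r$ and for all small $\varepsilon$,*
$$\theta\le\tfrac12,\qquad|Z(Z\theta)-\lambda_\Gamma\theta|\le\delta\theta,\qquad|\mathcal L_\Sigma\psi_\Gamma-\lambda_\Gamma\psi_\Gamma|\le\delta .$$

*Proof.* The first bound follows from (4.2). For the others it suffices to consider sequences $\varepsilon\to0$, $y_\varepsilon\to y_0\in\Gamma$, and to verify the bounds at $y_\varepsilon$ along a subsequence.

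Translate $\Sigma_\varepsilon$ vertically so that it contains $(y_\varepsilon,0)$. By (R) and Lemma 4.1, we may assume that these surfaces converge smoothly to a properly embedded surface $\Sigma_0\ni(y_0,0)$, and that $\nu$ converges uniformly to a Lipschitz field $N$. This field is normal to $\Sigma_0$ and, by (4.2), to the cylinder $\Gamma\times\mathbb R$. The Lipschitz fields $e_3-N_3N$ and $e_3\times N$ are tangent to $\Sigma_0$, so their flows preserve it. On the cylinder they equal $\partial_t$ and $\pm\partial_\sigma$. The cylinder is therefore a component of $\Sigma_0$. In particular, $\mathcal L_\Sigma\psi_\Gamma(y_\varepsilon)\to\lambda_\Gamma\psi_\Gamma(y_0)$.

By Harnack's inequality, a subsequence of $\theta/\theta(y_\varepsilon)$ converges smoothly on compact parts of the cylinder to a positive solution of $w_{tt}=\mathcal L_\Gamma w$. Expand $w$ in eigenfunctions of $\mathcal L_\Gamma$, with eigenvalues $\lambda_\Gamma=\lambda_1<\lambda_2\le\cdots$. The coefficients satisfy $c_j''=\lambda_jc_j$ on $\mathbb R$, and positivity of $w$ gives $|c_j|\le C_jc_1$. For $j\ge2$, a nonzero $c_j$ would outgrow $c_1$ in one direction, so $c_j=0$. Thus $w_{tt}=\lambda_\Gamma w$. Since $Z\to\partial_t$ smoothly, $Z(Z\theta)/\theta\to\lambda_\Gamma$ at $y_\varepsilon$. ■

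We also need to know which values $f^\varepsilon$ takes near a given point.

**Lemma 4.3** *Suppose $x_\varepsilon\to x_0$ and $f^\varepsilon(x_\varepsilon)\to s$ along a sequence $\varepsilon\to0$. Then*
$$x_0\in\overline{E_{s'}}\ \text{ for }s'<s,\qquad x_0\notin E_{s'}\ \text{ for }s'>s.\tag{4.3}$$
*If $x_0$ lies on an edge $\Gamma$, then $a_\Gamma\le s\le b_\Gamma$. If two different limits $s$ occur at $x_0$, then $x_0$ lies on an edge.*

*Proof.* Apply the density estimate in (R) to the subgraph and project to $\Omega$. For $r\le r_0$, each of the sets
$$\{f^\varepsilon>f^\varepsilon(x_\varepsilon)-\varepsilon r\},\qquad\{f^\varepsilon<f^\varepsilon(x_\varepsilon)+\varepsilon r\}$$
has area at least $cr^2$ in $B_r(x_\varepsilon)$. Convergence in $L^1$ gives (4.3). The other assertions follow because the $E_s$ are nested, and because boundaries that meet share a component. ■

### 4.3 The slope

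On the exponential scale, the slope is a tent-shaped function of the gray value.

**Proposition 4.1** *Suppose $x_\varepsilon\to x_0$ and $f^\varepsilon(x_\varepsilon)\to s$ along a sequence $\varepsilon\to0$. Then*
$$\varepsilon\log\frac1{\theta(x_\varepsilon)}\longrightarrow\begin{cases}\sqrt{\lambda_\Gamma}\,\min(s-a_\Gamma,\ b_\Gamma-s)&\text{if }x_0\text{ lies on an edge }\Gamma,\\[2pt]0&\text{otherwise.}\end{cases}$$

*Proof.* We begin with the upper bound. Suppose that the left-hand side tends to $\ell\in(0,\infty]$ along a subsequence. Follow the $Z$-line through the point over $x_\varepsilon$ in both directions until $\theta$ first equals $\varepsilon^2$. This happens at heights $t^-<t^+$ of size $O(1/\varepsilon)$, because $f^\varepsilon$ is bounded. The arc has horizontal length $O(\varepsilon)$, so its projection shrinks to $x_0$.

We may assume that $\varepsilon t^\pm\to s^\pm$. By (4.1), $\ell\le C|s^\pm-s|$, so $s^-<s<s^+$. Lemma 4.3 shows that $x_0$ lies on an edge $\Gamma$ and that $[s^-,s^+]\subset[a_\Gamma,b_\Gamma]$.

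Let $k>\sqrt{\lambda_\Gamma}$. By Lemma 4.2, $\theta''\le k^2\theta$ along the arc for small $\varepsilon$. The maximum principle on $[t^-,t^+]$ gives $\theta(t)\ge\varepsilon^2e^{-k|t-t^\pm|}$ for either sign. Hence $\ell\le k\min(s-a_\Gamma,b_\Gamma-s)$, and we let $k\downarrow\sqrt{\lambda_\Gamma}$.

Since $\theta\le1$, the lower bound needs proof only when $x_0\in\Gamma$, $\lambda_\Gamma>0$ and $a_\Gamma<s<b_\Gamma$. Fix $0<k<\sqrt{\lambda_\Gamma}$ and a small $\delta>0$. Choose $r$ so small that two conditions hold:

- $\theta\le\frac12$ and $Z(Z\theta)\ge k^2\theta$ over $U_r$, for small $\varepsilon$;
- within $U_{2r}$, both $E_{a_\Gamma+\delta/2}$ and $E_{b_\Gamma-\delta/2}$ coincide with $\{d<0\}$.

By (4.3) and the second condition, $f^\varepsilon$ takes no value in $[a_\Gamma+\delta,b_\Gamma-\delta]$ on $\partial U_r$ once $\varepsilon$ is small. The $Z$-line through the point over $x_\varepsilon$ therefore stays over $U_r$ between the heights $t^-=(a_\Gamma+\delta)/\varepsilon$ and $t^+=(b_\Gamma-\delta)/\varepsilon$. On this line the maximum principle gives
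$$\theta(t)\le e^{-k(t-t^-)}+e^{-k(t^+-t)}.\tag{4.4}$$
Now let $\varepsilon\to0$, and then $\delta\to0$ and $k\uparrow\sqrt{\lambda_\Gamma}$. ■

Every value $s\in(a_\Gamma,b_\Gamma)$ is attained by $f^\varepsilon$ at points tending to $\Gamma$. To see this, apply (4.3) at the two ends of an arbitrarily short normal segment across $\Gamma$, and use the intermediate value theorem. We apply Proposition 4.1 at such points with $s=\frac12(a_\Gamma+b_\Gamma)$, and also at the minimum points of $\theta$. This gives
$$\varepsilon\log\Lambda_\varepsilon\to m.\tag{4.5}$$

### 4.4 The convergence factor

By Theorem 3.2, it remains to estimate $\gamma=\gamma_\varepsilon$. The form $Q$ is now
$$Q(v)=\frac1\varepsilon\int_\Omega\theta\,|\nabla_\Sigma v|^2dx,\qquad|\nabla_\Sigma v|^2=|\nabla v|^2-(\nu'\cdot\nabla v)^2\ge\theta^2|\nabla v|^2.\tag{4.6}$$
Used everywhere, the last inequality would give the exponent $3m$ in place of $m$. Near the steep edges we use a Hardy inequality instead.

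**Lemma 4.4** *If $\lambda_\Gamma>0$, there are $r_1,C>0$ such that, for small $\varepsilon$ and all $w\in H_0^1(U_{r_1})$,*
$$\int w^2\,dx\le C\int|\nabla_\Sigma w|^2\,dx .$$

*Proof.* Let $Y=\psi_\Gamma\nabla_\Sigma\theta-\theta\nabla_\Sigma\psi_\Gamma$. By (4.1), $|Y|\le C\theta$. By Lemma 4.2, $\operatorname{div}_\Sigma Y=\theta\,\mathcal L_\Sigma\psi_\Gamma\ge c\theta$ over some $U_{r_1}$. Integrating by parts on $\Sigma$ and using $dx=\theta\,d\Sigma$, we get
$$c\int w^2dx\le-2\int_\Sigma w\,\nabla_\Sigma w\cdot Y\,d\Sigma\le C\int|w|\,|\nabla_\Sigma w|\,dx .$$
The Cauchy–Schwarz inequality concludes the proof. ■

*Proof of Theorem 4.1.* The first limit is (4.5). Let $\theta_*=\min\theta$.

If $m=0$, then (4.6) and (2.1) give $c\theta_*^3\le\gamma_\varepsilon\le1$. The second limit then follows from (4.5) and (3.1).

Now let $m>0$. By (3.1) and (4.5), it suffices to show that $c\le\gamma_\varepsilon\Lambda_\varepsilon\le C$ for small $\varepsilon$.

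For the upper bound, let $v$ be a cutoff function on a disc of fixed radius in $\Sigma$, centered at a minimum point of $\theta$. On this disc $\theta$ is comparable to $\theta_*$, by (4.1). Viewed on $\Omega$, the function $v$ satisfies
$$\|v\|^2\ge c\theta_*,\qquad Q(v)\le C\theta_*^2/\varepsilon,\qquad\|Tv\|\le C\|v\|_{L^1}\le C\theta_* .$$
Hence $\gamma_\varepsilon\le C\theta_*/\varepsilon=C/\Lambda_\varepsilon$.

For the lower bound, suppose that $\gamma_\varepsilon\Lambda_\varepsilon\to0$ along a sequence $\varepsilon\to0$. Let $v_\varepsilon$ attain $\gamma_\varepsilon$, with $\|v_\varepsilon\|=1$. Then
$$\|Tv_\varepsilon\|\to0,\qquad\int_\Omega|\nabla_\Sigma v_\varepsilon|^2dx\le\Lambda_\varepsilon Q(v_\varepsilon)\to0.\tag{4.7}$$
Let $\Omega'$ be the complement of the finitely many edges with $m_\Gamma\ge m/4$. On a compact set $X\subset\Omega'$, Proposition 4.1 gives $\min_X\theta\ge e^{-(m/4+o(1))/\varepsilon}$. By (4.5)–(4.7),
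$$\int_X|\nabla v_\varepsilon|^2\le e^{(3m/4-m+o(1))/\varepsilon}\to0 .$$
A subsequence therefore converges in $L^2_{loc}(\Omega')$ to a function $v_0$ that is constant on each of the finitely many components of $\Omega'$.

We check that no mass concentrates on a removed edge $\Gamma$. For small $r<r_1$, let $\eta$ be a cutoff function of $d$, supported in $U_r$ and equal to $1$ on $U_{r/2}$, with derivative at most $C/r$. By (4.2), $|\nabla_\Sigma d|\le Cr+o(1)$ on $U_r$. Thus $|\nabla_\Sigma\eta|\le C$ once $\varepsilon$ is small, with $C$ independent of $r$. Lemma 4.4, applied to $\eta v_\varepsilon$, and (4.7) give
$$\limsup_{\varepsilon\to0}\int_{U_{r/2}}v_\varepsilon^2\le C\int_{U_r\setminus U_{r/2}}v_0^2\le Cr .$$
So $v_\varepsilon\to v_0$ in $L^2(\Omega)$. Then $\|v_0\|=1$ and $Tv_0=0$, which contradicts the injectivity of $T$. ■

The factor $\rho_\varepsilon$ concerns the worst starting point and the limit $n\to\infty$. In the uniform norm, the same time scale affects every Lipschitz starting point.

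**Corollary 4.1** *Let $\Gamma$ be an edge, let $0\le\tau<m_\Gamma$, and let $f_n^\varepsilon$ be the iterates from a fixed Lipschitz $f_0$. Then*
$$\liminf_{\varepsilon\to0}\ \min_{n\le e^{\tau/\varepsilon}}\|f_n^\varepsilon-f^\varepsilon\|_\infty\ge\frac{m_\Gamma-\tau}{\sqrt{\lambda_\Gamma}} .$$

*Proof.* Let $0<h<(m_\Gamma-\tau)/\sqrt{\lambda_\Gamma}$. Take a $Z$-line as in (4.4), and consider the part on which $f^\varepsilon$ is within $h$ of $\frac12(a_\Gamma+b_\Gamma)$. For suitable $k$ and $\delta$, (4.4) shows that this part has horizontal length $o(e^{-\tau/\varepsilon})$. Along it $f^\varepsilon$ changes by $2h$, while $f_n^\varepsilon$ changes by $o(1)$ by Lemma 2.1. ■

## 5 Illustrations

**Example 1.** The total variation, Huber's potential and $\log\cosh t$ all violate (1.3), whereas $\sqrt{1+t^2}$ satisfies it. The two most common smoothings of the total variation thus lie on opposite sides of the criterion, for every value of the smoothing parameter. If $1-\phi'(t)\sim t^{-2}(\log t)^{-\kappa}$, then (1.3) holds exactly for $\kappa\le2$. The threshold is therefore not a power of $t$.

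**Example 2.** Take the datum constructed in Theorem 3.1(ii) for $\phi(t)=t$. Then $f^0$ is a stripe of height $H$, and $p=2\pi\sin2\pi x_1$. Both edges have $\mathcal L_\Gamma=-\partial_\sigma^2+4\pi^2$, so $m=\pi H$ and
$$1-\rho_\varepsilon=\exp\big(-(\pi H+o(1))/\varepsilon\big).$$

**Example 3.** A different smoothing avoids the exponential loss. Let $W=\sqrt{1+t^2}$ and $\phi(t)=W-\log(1+W)$. This potential is regular, with
$$\phi'=\frac t{1+W},\qquad\phi''=\frac1{W(1+W)} .$$
The potentials $\phi_\varepsilon(t)=\varepsilon\phi(t/\varepsilon)$ tend to $t$, and $I_{\phi_\varepsilon}(L)\ge c\sqrt{\varepsilon L}$ for $L\ge\varepsilon$. By Theorem 3.1 their minimizers are Lipschitz, hence smooth, and Lemmas 2.2 and 2.3 bound the slopes by $C/\varepsilon$. The Hessian in $Q$ is then at least $c\varepsilon^3$. For every fixed $g$ and $0<\varepsilon\le1$, Theorem 3.2 gives
$$1-\rho\ge c\,\varepsilon^3 .$$

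**Remark** These statements concern the continuous model. When $m>0$, the steepest part of the layer is exponentially thin, and a fixed grid will not resolve it for small $\varepsilon$. We make no claim about convergence factors on such a grid.

## 6 Conclusion

For periodic two-dimensional deblurring with a smooth injective blur, condition (1.3) separates the radial convex potentials of linear growth that can produce edges from those that cannot. Among regular potentials, the latter are exactly those for which the iteration of [DTV06] always converges linearly.

For the smoothed total variation, the exponential order of the convergence factor is determined by the heights and Jacobi eigenvalues of the edges of the unsmoothed restoration. A single strictly stable edge makes the factor exponentially close to one.
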